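# When Does Trace Minimization Complete a Rank-One Matrix? Perfect Graphs and Sharp Degree Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The autocorrelation of a sparse signal with known support reveals the products $x_ix_j$ along the edges of a graph. One can try to recover the signal from the positive semidefinite matrix of least trace that matches these products. Jaganathan, Oymak and Hassibi analyzed this program on nearly complete graphs by cutting the graph into cliques. We ask what is lost by looking only at cliques, and what minimum degree is really needed.**

We give exact answers for noiseless data and real signals with $k$ non-zero entries. On a connected graph, fractional clique tilings account for every recovered signal if and only if the graph is perfect. A given signal is recovered on every graph of minimum degree at least $k-s$ if and only if the norms of its sorted blocks of length $s$ satisfy the polygon inequality. For a Gaussian signal independent of the graph and a fixed integer $t\ge0$, the least probability of recovery at minimum degree $(k+t)/2$ tends to $\Pr\{\chi_1^2\le\chi_t^2\}$, where the two chi-square variables are independent.

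***Index Terms*—Phase Retrieval, Matrix Completion, Trace Minimization, Perfect Graphs, Minimum Degree**

## I. Introduction

A diffraction experiment records the autocorrelation of an object. If the object is sparse, many lags arise from a single pair of support points, and each such lag gives the product of two signal values. These pairs form a graph $G$ on the $k$ support points. Once the support is known, the signal can therefore be sought by completing a rank-one matrix from its entries on the edges of $G$. This graph is used for recovery in [1], [2], and for stability estimates in [3].

Jaganathan, Oymak and Hassibi [1] perform the completion by minimizing the trace. They work with minimum degree $(1-1/\log n)k$, where $n$ is the signal length. They partition $G$ into cliques by the Hajnal–Szemerédi theorem and check that the trace cannot be lowered on any one clique. This argument appears wasteful, since positive semidefiniteness is a global constraint. We ask for which graphs it loses nothing, once the cliques are allowed to overlap and share the energy of the signal.

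Most of the theory of matrix completion gives sufficient conditions in terms of incoherence. This includes random sampling [4], whose optimal order is now known [5], [6], expander sampling [7], and a bounded number of adversarial erasures per row [8]. A larger semidefinite program solves every uniquely completable rank-one instance with non-zero entries [9]. For the trace program itself, an exact criterion is known on complete graphs [10] and complete multipartite graphs [11].

Two classical theorems are closest to our question. Grone, Johnson, Sá and Wolkowicz [12] proved that cliques decide positive semidefinite completability for *arbitrary* data exactly when the graph is chordal. After rescaling, the theta-body theorem of Grötschel, Lovász and Schrijver [13] says that they do so for edge data of the form $-x_ix_j$ exactly when the graph is perfect. Phase retrieval produces the opposite sign, for which we know of no earlier characterization.

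We prove the following for real signals with non-zero entries and exact data.

1. Cliques decide completability for all edge data $x_ix_j$ and all diagonals exactly when $G$ is perfect. Among connected graphs, these are also exactly the graphs on which clique tilings account for every recovered signal (Theorem III.1).
2. For each signal, we determine the least minimum degree that guarantees recovery (Theorem IV.1).
3. For Gaussian signals independent of the graph, minimum degree $d_k$ guarantees recovery with probability tending to one exactly when $d_k-k/2\to\infty$. We find the limiting worst-case probability when this difference is a fixed non-negative number (Theorem IV.2).

Section II sets up the problem. Section III treats perfect graphs and Section IV treats minimum degree. Section V applies the results to random supports.

## II. Problem Setup

Let a signal on $\mathbb Z_n$ take non-zero real values $x_1,\dots,x_k$ at known positions $S=\{q_1,\dots,q_k\}$, where $k\ge2$. The graph $G_S$ joins $i$ and $j$ if no other pair of positions has difference $\pm(q_i-q_j)$. The autocorrelation determines $x_ix_j$ on each edge of $G_S$.

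For any graph $G$ on $V=\{1,\dots,k\}$, consider the program

$$
\begin{aligned}
&\text{minimize} && \operatorname{trace}(X)\\
&\text{subject to} && X_{ij}=x_ix_j\ \text{ for every edge } ij,\qquad X\succeq0 .
\end{aligned}\tag{1}
$$

For $G=G_S$ this is program (18) of [1]. We say that $G$ *recovers* $x$ if $xx^T$ is the unique minimizer. Throughout, all entries of $x$ are non-zero and $b_i=x_i^2$.

We write $N(v)$ for the neighbourhood of $v$, $\delta(G)$ for the minimum degree and $J$ for the all-ones matrix. For a vector $z$ and a set $U$, we put $z(U)=\sum_{i\in U}z_i$.

A graph is *perfect* if the chromatic number equals the clique number in every induced subgraph. We use two known facts.

* **(F1)** [14], [15]. If $G$ is perfect, every non-negative vector whose sum on each clique is at most $1$ is a convex combination of indicator vectors of independent sets.
* **(F2)** [16]. If $G$ is not perfect, it has an induced subgraph that is an odd cycle of length at least five, or the complement of one.

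## III. Recovery Through Cliques

### A. Certificates and Tilings

Define the convex cone

$$
\mathcal C(G)=\{\operatorname{diag}L:\ L\succeq0,\ L\mathbf 1=0,\ L_{ij}=0\text{ for non-adjacent } i\ne j\}.
$$

The first lemma is a standard application of duality.

**Lemma III.1.** *$G$ recovers $x$ if and only if $G$ is connected and $b\in\mathcal C(G)$.*

*Proof:* If $G$ is disconnected, changing the sign of $x$ on one component gives a second feasible matrix with the same trace. So assume that $G$ is connected.

Program (1) is strictly feasible, since its diagonal is free. By semidefinite duality, $xx^T$ is optimal if and only if some $W\succeq0$ has unit diagonal, vanishes on non-adjacent pairs and satisfies $Wx=0$. Let $D$ be the diagonal matrix with entries $x_i$. The substitution $L=DWD$ turns this condition into $b\in\mathcal C(G)$.

It remains to prove uniqueness when $W$ exists. Write a minimizer as $X=D(J+Y)D$, so that $Y$ vanishes on the edges. Complementary slackness gives $WX=0$, and hence $LY=0$. The $i$th diagonal entry of $LY$ is $b_iY_{ii}$, so $Y_{ii}=0$. Thus $J+Y$ is the Gram matrix of unit vectors that have inner product $1$ along each edge. By connectivity these vectors coincide, and $X=xx^T$. ■

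Call a vector $c\ge0$ *balanced* if it satisfies the polygon inequality

$$2\max_i\sqrt{c_i}\le\sum_i\sqrt{c_i}.$$

This holds exactly when there are vectors of lengths $\sqrt{c_i}$ that sum to zero. So the balanced vectors form the cone $\mathcal C$ of the complete graph [10].

Let $\mathcal T(G)$ be the set of sums of balanced vectors, each supported on a clique of $G$. We call $x$ *tileable* if $b\in\mathcal T(G)$. This is the fractional form of the clique argument in [1]. Since $\mathcal T(G)\subseteq\mathcal C(G)$, a connected graph recovers every tileable signal.

The cone $\mathcal T(G)$ is closed, being a finite sum of closed convex cones in the non-negative orthant. Call $y\in\mathbb R^k$ *admissible* if $\langle c,y\rangle\ge0$ for every balanced $c$ supported on a clique. By separation,

$$
b\in\mathcal T(G)\iff\langle b,y\rangle\ge0\ \text{ for every admissible }y.\tag{2}
$$

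An admissible $y$ satisfies $y_i+y_j\ge0$ on each edge. In particular, $\{i:y_i<0\}$ is an independent set.

The criterion in the next lemma is from [11]. We include a proof because we also need the tiling.

**Lemma III.2.** *Let $G$ be complete multipartite with parts $V_1,\dots,V_m$, and let $c$ be a positive vector. Then $c\in\mathcal C(G)$ if and only if $(c(V_1),\dots,c(V_m))$ is balanced. In that case $c\in\mathcal T(G)$.*

*Proof:* A matrix $L$ witnessing $c\in\mathcal C(G)$ is the Gram matrix of vectors that sum to zero and are orthogonal within each part. Their sum over $V_j$ has length $\sqrt{c(V_j)}$, which proves necessity.

Conversely, select one vertex of each $V_j$, choosing $i$ with probability $c_i/c(V_j)$, and place the value $c(V_j)$ on it. This random vector is balanced and supported on a clique. Its mean is $c$. ■

### B. Completion on Perfect Graphs

For $d\in\mathbb R^k$, let $M(x,d)$ be the partial matrix with diagonal $d$ and entries $x_ix_j$ on the edges of $G$.

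**Lemma III.3.** *Let $G$ be perfect. If $M(x,d)$ is positive semidefinite on every clique, then it has a positive semidefinite completion.*

*Proof:* Divide row and column $i$ by $x_i$. The edge entries become $1$, and we write the diagonal entries as $1+y_i$. We may assume that no $y_i$ is zero. Otherwise, add a small $\varepsilon>0$ to every $y_i$ and take a subsequential limit of the completions as $\varepsilon\to0$.

Put $I=\{v:y_v<0\}$ and $z_i=1/|y_i|$. The principal minors of orders one and two show that $I$ is independent.

Let $v\in I$, and let $Q\subseteq N(v)$ be a clique, possibly empty. Test the submatrix on $Q\cup\{v\}$ against the vector with entries $z_j$ on $Q$ and $-1-z(Q)$ at $v$. This gives $1+z(Q)-(1+z(Q))^2/z_v\ge0$, that is,

$$
1+z(Q)\le z_v.\tag{3}
$$

Set $\Omega=z(V)$ and define positive weights

$$
w_j=z_j\quad(j\notin I),\qquad w_v=\Omega+1-z_v\quad(v\in I).
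$$

A clique that avoids $I$ has weight at most $\Omega$. Any other clique contains exactly one vertex of $I$, and has weight at most $\Omega$ by (3).

Apply (F1) to $w/\Omega$. Partition $[0,\Omega)$ into intervals, one for each independent set in the convex combination, with lengths proportional to the coefficients. Let $B_i$ be the union of the intervals whose independent set contains $i$. Then $B_i$ has measure $w_i$, and $B_i\cap B_j=\emptyset$ on each edge.

Let $O=[\Omega,\Omega+1)$ and define

$$
A_j=B_j\quad(j\notin I),\qquad A_v=[0,\Omega+1)\setminus B_v\quad(v\in I).
$$

Each $A_i$ has measure $z_i$. For $v\in I$, the set $A_v$ contains $O$ and every $A_j$ with $j\in N(v)$. In $L^2[0,\Omega+1)$, put

$$p_i=\mathbf 1_O-\frac{\mathbf 1_{A_i}}{z_i}.$$

For $j\notin I$ and $v\in I$,

$$
\|p_j\|^2=1+\frac1{z_j}=1+y_j,\qquad \|p_v\|^2=1-\frac2{z_v}+\frac1{z_v}=1+y_v.
$$

If an edge $ij$ avoids $I$, then $O,A_i,A_j$ are disjoint and $\langle p_i,p_j\rangle=1$. If $vj$ is an edge with $v\in I$, then

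$$\langle p_v,p_j\rangle=1-\frac1{z_v}+\frac{z_j}{z_vz_j}=1.$$

The Gram matrix of the $p_i$ is the required completion. ■

The sets $B_i$ form a fractional colouring that uses few colours around each vertex of $I$. A related requirement, imposed at every vertex, defines Preissmann's locally perfect graphs [17]. Here perfection suffices because $I$ is independent.

### C. The Characterization

**Lemma III.4.** *A connected graph that is not perfect recovers some signal that is not tileable.*

*Proof:* Let $G'$ be the induced subgraph given by (F2), with vertices $1,\dots,2m+1$ in cyclic order. We first find a non-negative quadratic form $f^TLf$ that vanishes on constants and couples only adjacent vertices of $G'$, together with a vector $y$ admissible for $G'$, such that $\langle\operatorname{diag}L,y\rangle<0$. A term $(f_i-f_j)^2$ contributes $y_i+y_j$ to this inner product.

*Odd cycle, $m\ge2$.* Take

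$$f^TLf=\sum_{i=1}^{2m}(f_{i+1}-f_i)^2-\frac{(f_{2m+1}-f_1)^2}{2m},$$

which is non-negative by Cauchy–Schwarz. Let $y_i=(-1)^{i+1}$. There are no triangles and $y_i+y_j\ge0$ on each edge, so $y$ is admissible. We have $\langle\operatorname{diag}L,y\rangle=-1/m$.

*Complement of an odd cycle, $m\ge3$.* Let $y_1=y_2=-1/(m-1)$ and $y_i=1$ otherwise. A clique has at most $m$ vertices and contains at most one $v\in\{1,2\}$. A balanced $c$ on such a clique satisfies

$$c_v\le\Big(\sum_{j\ne v}\sqrt{c_j}\Big)^2\le(m-1)\sum_{j\ne v}c_j,$$

so $y$ is admissible.

Let $Q=\{4,6,\dots,2m\}$ and $R=\{3,5,\dots,2m+1\}$. The sets $Q\cup\{1\}$, $Q\cup\{2\}$ and $R$ are cliques. Write $\bar f$ for the mean of $f$ on $Q$, and take

$$
\begin{aligned}
f^TLf={}&2(m+1)\big[(f_1-\bar f)^2+(f_2-\bar f)^2\big]+\Big(1+\frac1m\Big)(f_{2m+1}-f_2)^2\\
&+\sum_{j\in R\setminus\{2m+1\}}(f_j-f_1)^2-\frac1m\sum_{i<j,\ i,j\in R}(f_i-f_j)^2 .
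\end{aligned}
$$

Only adjacent vertices are coupled. The first line is at least

$$(m+1)(f_1-f_2)^2+\Big(1+\frac1m\Big)(f_{2m+1}-f_2)^2\ge(f_{2m+1}-f_1)^2.$$

The subtracted term equals $\min_a\sum_{j\in R}(f_j-a)^2$. Hence $L\succeq0$. The bracket contributes zero to the inner product with $y$, so

$$\langle\operatorname{diag}L,y\rangle=\Big(m+\frac1m\Big)\frac{m-2}{m-1}-(m-1)=-\frac{2}{m(m-1)}.$$

In either case, extend $L$ by zero to $V$. Any tiling of $\operatorname{diag}L$ would be supported on $G'$, so $\operatorname{diag}L\in\mathcal C(G)\setminus\mathcal T(G)$. Now add a small positive multiple of the Laplacian of $G$. The diagonal becomes positive and stays in $\mathcal C(G)$. It stays outside $\mathcal T(G)$ because that cone is closed. Lemma III.1 finishes the proof. ■

For example, the five-cycle recovers the signals with $b=(3,8,8,8,3)$, and these are not tileable.

**Theorem III.1.** *For a connected graph $G$, the following are equivalent.*

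*(a) $G$ is perfect.*

*(b) Every partial matrix $M(x,d)$ that is positive semidefinite on all cliques has a positive semidefinite completion.*

*(c) The signals recovered by $G$ are exactly the tileable signals.*

*Proof:* Lemma III.3 gives (a)⇒(b), and Lemma III.4 gives (c)⇒(a).

Assume (b), and suppose that $x$ is not tileable. By (2), some admissible $y$ has $\langle b,y\rangle<0$. If $f$ is supported on a clique and sums to zero, then $(f_i^2)$ is balanced, so $\sum_i y_if_i^2\ge0$. Add a small positive constant to $y$, keeping $\langle b,y\rangle<0$. On each clique, the form $\sum_i y_if_i^2$ is now positive definite on the vectors with zero sum.

It follows that $(\sum_if_i)^2+\tau\sum_iy_if_i^2$ is non-negative on every clique for small $\tau>0$. By (b), program (1) has a feasible matrix with diagonal entries $b_i(1+\tau y_i)$. Its trace is less than $\|x\|_2^2$, so $x$ is not recovered. ■

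The equivalence of (a) and (b) extends to disconnected graphs, one component at a time.

**Remark.** Rank one is essential. On an induced cycle of length at least four, assign the vectors $(1,\sqrt2)$ and $(1,-\sqrt2)$ to two consecutive vertices and $(1,0)$ to the others. Assign zero to the rest of $G$. The inner products around the cycle are $1,\dots,1,-1$. With unit diagonal, these data are positive semidefinite on every clique but have no completion. By [12], the rank-two analogue of (b) therefore holds exactly for chordal graphs.

## IV. Recovery From a Minimum Degree Condition

Although tilings miss some signals on imperfect graphs, they determine the worst case over all graphs of a given minimum degree.

### A. Arbitrary Signals

Fix an integer $1\le s\le k$. Sort the entries of $x$ by decreasing magnitude and cut the list into $m=\lceil k/s\rceil$ consecutive blocks of length $s$, the last possibly shorter. Let $a_1\ge\dots\ge a_m$ be the Euclidean norms of the blocks.

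This decomposition is familiar from compressed sensing [18]. Combining duality with a greedily chosen clique is a known way to obtain fractional clique tilings, as in [19].

**Theorem IV.1.** *Every graph with $\delta(G)\ge k-s$ recovers $x$ if and only if*

$$a_1\le a_2+\dots+a_m.\tag{4}$$

*In particular, $\|x\|_1\ge2s\|x\|_\infty$ is sufficient.*

*Proof:* The complete multipartite graph whose parts are the blocks has minimum degree $k-s$. By Lemmas III.1 and III.2, it recovers $x$ only if (4) holds.

Assume (4). Since the entries are non-zero, this forces $k\ge2s$. Thus $\delta(G)\ge k/2$ and $G$ is connected.

Let $y$ be admissible, with sorted entries $y_{(1)}\le\dots\le y_{(k)}$. Choose $v_1,\dots,v_m$ in turn, taking $v_j$ to minimize $y$ among the common neighbours of the earlier choices. Each choice excludes at most $s$ vertices, itself included. Hence $v_j$ exists and $y_{v_j}\le y_{((j-1)s+1)}$.

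Let $b_{[1]}\ge\dots\ge b_{[k]}$ be the sorted entries of $b$. The rearrangement inequality gives

$$
\langle b,y\rangle\ge\sum_i b_{[i]}y_{(i)}\ge\sum_{j=1}^m a_j^2\,y_{((j-1)s+1)}\ge\sum_{j=1}^m a_j^2\,y_{v_j}\ge0.
$$

The last step holds because the $v_j$ form a clique and $(a_j^2)$ is balanced. By (2), $x$ is tileable and hence recovered.

The final assertion follows from $a_1\le\sqrt s\,\|x\|_\infty$ and $\sum_ja_j\ge\|x\|_1/\sqrt s$. ■

For signals of constant magnitude, (4) is Dirac's condition $\delta(G)\ge k/2$.

The theorem allows the graph to be chosen after the signal. For a standard Gaussian signal, the law of large numbers gives the following limits of $a_j/\sqrt k$, rounded to three places.

| $s/k$ | Limits of $a_j/\sqrt k$ | Condition (4) |
|---|---|---|
| $1/5$ | $0.806,\ 0.471,\ 0.306,\ 0.176,\ 0.065$ | holds |
| $1/4$ | $0.851,\ 0.453,\ 0.251,\ 0.091$ | fails |

So with probability tending to one, all graphs of minimum degree at least $4k/5$ recover the signal, while some graph of minimum degree at least $3k/4$ does not.

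### B. Gaussian Signals Independent of the Graph

We now fix $G$ first and give $x$ independent standard Gaussian entries. For independent standard Gaussians $g_0,g_1,\dots$, put

$$\pi_t=\Pr\{g_0^2\le g_1^2+\dots+g_t^2\}.$$

Thus $\pi_0=0$, $\pi_1=1/2$, $\pi_2=1/\sqrt2$, and $\pi_t$ increases to $1$.

The energies of two halves of $V$ typically differ by order $\sqrt k$, which suggests that the minimum degree should exceed $k/2$ by at least that much. However, a triangle with energies of order $k$ at two vertices and of order $1$ at the third can absorb such a difference. The next lemma makes this precise.

**Lemma IV.1.** *Fix an integer $t\ge1$. Uniformly over graphs with $\delta(G)\ge(k+t)/2$, the probability that $x$ is tileable is at least $\pi_t-o(1)$ as $k\to\infty$.*

*Proof:* All implicit constants and error terms below depend only on $t$ and $k$.

*Step 1: large independent sets.* Put $A_v=V\setminus N(v)$, so that $|A_v|\le k/2$. Call an independent set *large* if it has at least $k/2-k^{0.9}$ vertices. Fix a large independent set $I_0$ if one exists, and otherwise put $I_0=\emptyset$. In either case $|I_0|\le k/2$.

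Suppose that $A_v$ contains a large independent set $I$. If $I$ meets $I_0$ at a vertex $w$, then $I\cup I_0\subseteq A_w$, so $|I\triangle I_0|\le2k^{0.9}$. If they are disjoint, then $|I\triangle I_0^c|\le2k^{0.9}$. Therefore

$$
A_v\text{ differs from }I_0\text{ or from }I_0^c\text{ in at most }3k^{0.9}\text{ vertices.}\tag{5}
$$

Consider the singletons, the sets $I_0$, $I_0^c$, $A_v$, $N(v)$, and the intersections of $A_v$ and $N(v)$ with $I_0$ and $I_0^c$. These are $O(k)$ deterministic sets. By chi-square tail bounds, with probability $1-o(1)$ each of them satisfies

$$
\big|b(U)-|U|\big|\le8\sqrt{|U|}\log k.\tag{6}
$$

Also, with probability $1-o(1)$, at most $k^{5/6}$ indices have $b_i\le k^{-1/3}$. In Steps 2 and 3 we assume both events.

*Step 2: the shape of an obstruction.* Suppose that $x$ is not tileable. Take an admissible $y$ with $\langle b,y\rangle<0$, scaled so that its minimum is $y_{v_0}=-1$. Write $A=A_{v_0}$ and $N=N(v_0)$. Then $y\ge1$ on $N$. Define a non-negative vector $u$ by $u=y+1$ on $A$ and $u=y-1$ on $N$. We have

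$$
0\le\langle b,u\rangle<b(A)-b(N)\le|A|-|N|+O(\sqrt k\log k).
$$

Hence $|A|\ge k/2-O(\sqrt k\log k)$ and $\langle b,u\rangle=O(\sqrt k\log k)$.

The set $I=\{i:y_i<0\}$ is independent and lies in $A$. Since $u\ge1$ on $A\setminus I$, the bound on the number of small $b_i$ gives $|A\setminus I|=O(k^{5/6}\log k)$. So $I$ is large when $k$ is large.

If $G$ has no large independent set, this is a contradiction and the lemma is proved. Otherwise (5) applies to $A$. Put

$$
\xi=\frac1{\sqrt{2k}}\Big(\sum_{i\in I_0}(b_i-1)-\sum_{i\notin I_0}(b_i-1)\Big).
$$

From (5), (6) and $|A|\le|N|$, we obtain

$$
\langle b,u\rangle\le\sqrt{2k}\,\big(|\xi|+o(1)\big).\tag{7}
$$

*Step 3: the contribution of triangles.* Let $E_0$ be the set of edges between $I_0$ and $I_0^c$. Then $|I_0|k/2\le|E_0|\le k^2/4$. The endpoints of each $e\in E_0$ have at least $t$ common neighbours. Fix a set $S_e$ of exactly $t$ of them.

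Let $H$ be the set of vertices that belong to more than $k^{3/2}$ of the sets $S_e$, so that $|H|\le t\sqrt k$. Let $E_1$ consist of the edges of $E_0$ with no endpoint in $H$. Then $|E_1|=(1-o(1))k^2/4$. All these choices depend only on $G$. For $e=vw\in E_1$, put

$$
\sigma_e=\sqrt{b(S_e)},\qquad\rho_e=\frac{b_vb_w}{|E_1|},\qquad\Gamma=\sum_{e\in E_1}\rho_e\sigma_e.
$$

Suppose that $v\in A$ and $w\in N$. Consider the vector with value $(\sqrt{k/2}+\sigma_e)^2$ at $v$, value $k/2$ at $w$, and values $b_h$ on $S_e$. It lies in $\mathcal T(G)$, by Lemma III.2 applied to the parts $\{v\},\{w\},S_e$. Its inner product with $y$ is therefore non-negative. Since $y_h\le u_h+1$, this gives

$$
\big(\sqrt{k/2}+\sigma_e\big)^2u_v+\frac k2u_w+\sum_{h\in S_e}b_hu_h\ge\sqrt{2k}\,\sigma_e.\tag{8}
$$

Multiply (8) by $\rho_e$ and sum over the edges of $E_1$ that join $A$ to $N$. By (5), only $O(k^{1.9})$ edges of $E_1$ are omitted. By (6), $\rho_e\sigma_e=O(k^{-2}\log^3k)$. So the right side sums to $\sqrt{2k}(\Gamma-o(1))$.

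On the left side, $u_i$ appears in two ways.

* As an endpoint, its total coefficient is at most
$$(1+o(1))\frac k2\cdot\frac{b_i\max\{b(I_0),b(I_0^c)\}}{|E_1|}=(1+o(1))b_i.$$
This contribution is zero if $i\in H$.
* As a member of some $S_e$, its total coefficient is at most $b_i\,b(I_0)b(I_0^c)/|E_1|=(1+o(1))b_i$. If $i\notin H$, this contribution is at most $b_ik^{3/2}\max_e\rho_e=o(1)b_i$.

So every $u_i$ has coefficient at most $(1+o(1))b_i$. Combining this with (7), we find that a signal that is not tileable must satisfy

$$
(1+o(1))|\xi|\ge\Gamma-o(1).\tag{9}
$$

*Step 4: the probability of (9).* We no longer restrict to the events of Step 1. Let $x_H$ denote the entries of $x$ in $H$. Since no edge of $E_1$ has an endpoint in $H$,

$$\bar\Gamma:=\mathbb E[\Gamma\mid x_H]=\frac1{|E_1|}\sum_{e\in E_1}\mathbb E[\sigma_e\mid x_H].$$

Given $x_H$, the terms of $\Gamma$ indexed by $e$ and $e'$ are independent unless $e\cup S_e$ and $e'\cup S_{e'}$ share a vertex outside $H$. For each $e$ this happens for only $O(k^{3/2})$ edges $e'$. The variables $b_vb_w\sigma_e$ have bounded second moments, so $\mathbb E(\Gamma-\bar\Gamma)^2=O(k^{-1/2})$.

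Deleting the terms indexed by $H$ changes $\xi$ by $o(1)$ in mean square. What remains is independent of $x_H$ and converges in law to $g_0$. Let $F(r)=\Pr\{|g_0|\le r\}$, which is Lipschitz and concave on $[0,\infty)$. By (9) and Jensen's inequality,

$$
\Pr\{x\text{ is tileable}\}\ge\mathbb EF(\bar\Gamma)-o(1)\ge\frac1{|E_1|}\sum_{e\in E_1}\mathbb EF(\sigma_e)-o(1)=\pi_t-o(1).\qquad\blacksquare
$$

**Theorem IV.2.** *Let $p(k,d)$ be the minimum, over graphs on $k$ vertices with $\delta(G)\ge d$, of the probability that $G$ recovers a standard Gaussian signal. For each fixed integer $t\ge0$,*

$$p\Big(k,\frac{k+t}2\Big)\longrightarrow\pi_t$$

*as $k\to\infty$ with $k\equiv t\pmod 2$. Moreover, for integers $d_k\le k-1$, we have $p(k,d_k)\to1$ if and only if $d_k-k/2\to\infty$.*

*Proof:* Graphs with $\delta(G)\ge k/2$ are connected, so Lemma IV.1 gives the lower bound. It is trivial for $t=0$.

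For the upper bound, take the complete multipartite graph with parts of sizes $(k-t)/2$, $(k-t)/2$ and $t$. For large $k$ its minimum degree is $(k+t)/2$. Let $r_1,r_2,r_3$ be the norms of $x$ on the parts. By Lemmas III.1 and III.2, recovery occurs exactly when $|r_1-r_2|\le r_3\le r_1+r_2$. The difference $r_1-r_2$ converges in law to $g_0$ and is independent of $r_3\sim\chi_t$. The probability of recovery therefore tends to $\pi_t$.

If $d_k-k/2\to\infty$, then Lemma IV.1 applies for every fixed $t$, and $p(k,d_k)\to1$. Otherwise there is a fixed $t$ such that $d_k\le(k+t)/2$ and $k\equiv t\pmod2$ for infinitely many $k$. Along this subsequence, $\limsup p(k,d_k)\le\pi_t<1$. ■

## V. Consequences for Phase Retrieval

The guarantee in [1] concerns Gaussian signals on random supports of size $O(n^{1/2-\epsilon})$. The degree theorems remove the $\epsilon$ and also give a guarantee that is uniform in the signal.

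**Corollary V.1.** *Fix $0<c<1/\sqrt2$ and $c^2<\gamma<1/2$. Let $S$ be a uniformly random $k$-subset of $\mathbb Z_n$, where $k\to\infty$ and $k\le c\sqrt n$. With probability tending to one:*

*(i) $G_S$ recovers a standard Gaussian signal drawn independently of $S$;*

*(ii) $G_S$ recovers all signals with non-zero entries that satisfy (4) with $s=\lceil\gamma k\rceil$, including all signals of constant magnitude.*

*Proof:* The Appendix shows that $\delta(G_S)\ge(1-c^2-o(1))k$ with probability tending to one. Apply Theorems IV.2 and IV.1. ■

The relaxation that uses the whole autocorrelation, program (17) of [1], has a smaller feasible set that still contains $xx^T$. The same conclusions therefore hold for it. The theorems of Section IV are sharp over all graphs of a given minimum degree. We do not claim that Corollary V.1 is sharp for random supports.

## VI. Appendix

### A. Minimum Degree of $G_S$

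We show that if $k\to\infty$ and $k\le\sqrt n$, then $\delta(G_S)\ge(1-k^2/n-o(1))k$ with probability tending to one. The exposure argument follows the idea of [1, Lemma III.3], with an extra step because one new point can destroy several edges.

If $k\le n^{1/5}$, then $G_S$ is complete with probability $1-O(k^4/n)$. So assume $k>n^{1/5}$, and list the points of $S$ in random order.

Put $\Lambda=\log^2n$. Call $S$ *good* if every residue has at most $\Lambda$ representations as a sum of two points of $S$, and every non-zero residue has at most $\Lambda$ representations as a difference. If $S$ is not good, some residue is represented, as a sum or as a difference, by $m=\lfloor(\Lambda-2)/3\rfloor$ disjoint pairs. This has probability at most

$$\frac{2n}{m!}\Big(\frac{k^2}{n-k}\Big)^m=o(1).$$

Fix $v$. Expose $q_v$ first and then the other points, and track the number of non-neighbours of $v$ in the graph of the exposed points. Suppose that a point $q$ is added to $\ell$ earlier points.

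* The new point fails to be adjacent to $v$ only if $q-q_v$ is an earlier difference, or $2q=q_v+q_a$ for an earlier $a$. This accounts for at most $\ell^2+2\ell$ values of $q$.
* An existing edge $vj$ is destroyed only if $q=q_a\pm(q_j-q_v)$ for an earlier $a$. This accounts for at most $2\ell$ values of $q$ for each $j$.

The increment therefore has conditional mean at most $(3\ell^2+2\ell)/(n-k)$. These bounds sum to at most $k^3/(n-k)$.

A destroyed edge $vj$ gives $q_a+q_j=q+q_v$ or $q_a-q_j=q-q_v\ne0$. So if $S$ is good, every increment is at most $2\Lambda+1$. Apply Azuma's inequality to the increments truncated at this value. Their sum exceeds $k^3/(n-k)+k^{2/3}$ with probability at most

$$\exp\Big(-\frac{k^{1/3}}{2(2\Lambda+1)^2}\Big)=o(1/k).$$

A union bound over $v$, together with the probability that $S$ is not good, completes the proof. ■

## References

[1] K. Jaganathan, S. Oymak and B. Hassibi, "On robust phase retrieval for sparse signals," Proc. 50th Annual Allerton Conference, 2012.

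[2] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: uniqueness guarantees and recovery algorithms," arXiv:1311.2745.

[3] R. Zhang and H. Zhang, "Stability of sparse crystallographic phase retrieval," arXiv:2611.40405.

[4] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," Found. Comput. Math. 9, 2009.

[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[6] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894.

[7] S. Bhojanapalli and P. Jain, "Universal matrix completion," arXiv:1402.2324.

[8] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis, "Low-rank matrix recovery from errors and erasures," IEEE Trans. Inform. Theory 59, 2013.

[9] A. Cosse and L. Demanet, "Stable rank-one matrix completion is solved by the level 2 Lasserre relaxation," Found. Comput. Math. 21, 2021.

[10] C. Delorme and S. Poljak, "Combinatorial properties and the complexity of a max-cut approximation," European J. Combin. 14, 1993.

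[11] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," SIAM J. Matrix Anal. Appl. 33, 2012.

[12] R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," Linear Algebra Appl. 58, 1984.

[13] M. Grötschel, L. Lovász and A. Schrijver, "Relaxations of vertex packing," J. Combin. Theory Ser. B 40, 1986.

[14] L. Lovász, "Normal hypergraphs and the perfect graph conjecture," Discrete Math. 2, 1972.

[15] V. Chvátal, "On certain polytopes associated with graphs," J. Combin. Theory Ser. B 18, 1975.

[16] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, "The strong perfect graph theorem," Ann. of Math. 164, 2006.

[17] M. Preissmann, "Locally perfect graphs," J. Combin. Theory Ser. B 50, 1990.

[18] E. J. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," Comm. Pure Appl. Math. 59, 2006.

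[19] R. R. Martin and J. Skokan, "Asymptotic multipartite version of the Alon–Yuster theorem," J. Combin. Theory Ser. B 127, 2017.
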